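# Stabilizability of Distributed Estimators for Time-Varying Interconnected Systems: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines when a linear large-scale interconnected system (LIS) admits a stable distributed estimator in which each subsystem stores only its own estimate and corrects it only with its own innovation. For bounded time-varying LISs with arbitrary topology, arbitrary coupling strength and possibly singular dynamics, bounded exponentially stabilizing gains are proved to exist if and only if a finite-window Gramian condition holds for every compound of the transition matrix. The gains can then be selected from a finite list by using a finite preview of the global model. If the dynamics are uniformly invertible, the first compound suffices. If local corrections reach all sensors through the plant in a uniform way, the condition reduces to uniform detectability. In that case, a causal randomized rule based on local model data stabilizes a moment of small positive order of the error, whereas no deterministic causal rule works for all such LISs. For time-invariant LISs, a subspace test is derived for invertible dynamics, and periodic gains are computed distributedly under detectability and a strong connectivity condition. All constants may depend on the size of the LIS.

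**Index Terms**—Distributed estimation, large-scale interconnected systems, time-varying systems, detectability.

## I. Introduction

Power grids and vehicle formations are commonly modeled as large-scale interconnected systems (LISs), whose size rules out a central estimator. In the leanest distributed alternative, each subsystem keeps an estimate of its own state, predicts it from its neighbors' estimates, and corrects it with its own measurement. The error is then propagated by $(I-K(k)C(k))A(k-1)$ with a block diagonal gain $K(k)$. For an unstructured gain, uniform detectability is necessary and sufficient for stabilization [1]. The subject of this paper is the condition that takes its place for block diagonal gains.

Distributed estimators have been designed for banded LISs [2], [3], sequential LISs [4] and general topologies [5], [6]. Our starting point is the work of Hu et al. [7], who obtain the local gains from a distributed modified Riccati equation (DMRE). With suitable tuning, they prove stability whenever the DMRE is bounded. They establish boundedness for weakly coupled time-varying LISs under a local detectability assumption, and characterize it by a linear matrix inequality in the time-invariant case. Exact existence conditions are known for observers in which every node reconstructs the whole state [8], [9]. In decentralized control, signaling through the plant [10] and time-varying feedback [11] lead to the quotient fixed mode criterion [12]. Stabilization by time-varying gains without memory is Brockett's problem [13]. Its discrete-time form was studied in [14], [15], and in [16] for generic time-varying plants. With constant gains, output feedback stabilization is NP-hard [17].

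These results leave the existence question open in three respects: i) The conditions in [5]–[7] concern particular designs, so their failure does not exclude other gains. ii) The criteria in [8], [9], [12] treat time-invariant plants and use memory that the above estimator does not have. iii) The memoryless results in [14]–[16] treat one scalar input and one scalar output. We know of no necessary and sufficient condition for structured memoryless gains and arbitrary time-varying plants.

This paper gives such a condition. For bounded time-varying LISs, the contributions are the following:

- Stabilizing gains exist if and only if a Gramian condition, called distributed detectability, holds at every order (Theorem 1). The only obstruction is a minor of the error transition matrix that no gain can change and that fails to decay. The gains obtained use a finite preview of the global model.
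- For uniformly invertible dynamics, only order one has to be checked (Theorem 2). For singular dynamics, this reduction is false.
- For uniformly connected LISs (Definition 3), uniform detectability is necessary and sufficient, at any coupling strength (Theorem 3). Under these two assumptions, a causal and distributed randomized rule stabilizes a moment of small positive order (Theorem 4). Preview and randomization cannot both be dropped (Proposition 5).

For time-invariant LISs, two further results are proved:

- If the dynamics are invertible, a subspace test is necessary and sufficient on any topology (Theorem 5).
- If the graph describing which corrections reach which sensors is strongly connected, detectability is necessary and sufficient, and periodic gains can be computed distributedly (Theorem 6). This covers LISs for which every convergent gain sequence fails.

The proof of Theorem 1 lowers Lyapunov exponents by sending a fast direction into a slow subspace. This device is borrowed from Bochi and Viana [18] and Bochi and Morris [19], who realize it by small perturbations of the matrices. Here it is realized by the local gains, and the cases in which they cannot realize it yield the obstruction.

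*Notations.* $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\rho(X)$ is the spectral radius, and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are the singular values. We write $t^+=\max\{t,0\}$, $\log^+t=(\log t)^+$, and $\Phi_X(k,l)=X(k-1)\cdots X(l)$ with $\Phi_X(l,l)=I$. The $r$th compound $X^{[r]}$ is the matrix of all $r\times r$ minors of $X$, and $X^{[0]}=1$. It satisfies $(XY)^{[r]}=X^{[r]}Y^{[r]}$ and $\|X^{[r]}\|=\sigma_1(X)\cdots\sigma_r(X)$. If $U,W\in\mathbb R^{n\times r}$ have orthonormal columns, then $U^{[r]},W^{[r]}$ are unit vectors and $\mathrm{Det}(W^\top XU)=(W^{[r]})^\top X^{[r]}U^{[r]}$. The algebra generated by a set of matrices is the span of their nonempty products.

## II. Detectability and Connectivity

Throughout, $\{A(k)\}_{k\ge0}$ and $\{C(k)\}_{k\ge1}$ are bounded sequences with $A(k)\in\mathbb R^{n\times n}$, $C(k)=\mathrm{Diag}(C_1(k),\dots,C_s(k))$ and $C_i(k)\in\mathbb R^{m_i\times n_i}$. Let $E_i\in\mathbb R^{n\times n_i}$ be the $i$th block column of $I$, and let $H_i(k)\triangleq C_i(k)E_i^\top$.

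Let $\mathbb K$ be the space of matrices $\mathrm{Diag}(K_1,\dots,K_s)$ with $K_i\in\mathbb R^{n_i\times m_i}$. For gains $K(k)\in\mathbb K$, define

$$\hat A(k)\triangleq\big(I-K(k+1)C(k+1)\big)A(k),\qquad \Psi(k,l)\triangleq\Phi_{\hat A}(k,l).\tag{1}$$

The entries of the blocks $K_i(k)$ are called gain entries.

**Definition 1** ([1])**.** The pair $(C(k),A(k))$ is *uniformly detectable* if there are $\nu\ge\mu\ge1$, $0<\gamma<1$ and $\sigma>0$ such that, for all $k\ge1$ and unit vectors $\xi$,

$$\|\Phi_A(k+\mu,k)\xi\|\ge\gamma\ \Longrightarrow\ \sum_{t=k}^{k+\nu}\|C(t)\Phi_A(t,k)\xi\|^2\ge\sigma .$$

To account for the block structure, let the gain entries be independent and uniform on $\{-1,1\}$, and define the Gramian

$$\mathcal G_r(k,l;\xi)\triangleq\mathrm{Cov}\big[\Psi^{[r]}(k,l)\xi\big],\qquad \xi\in\mathbb R^{\binom nr}.\tag{2}$$

It depends only on $\xi$ and on the model between times $l$ and $k$.

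**Definition 2.** The pair $(C(k),A(k))$ is *distributedly detectable of order $r$* if there are $\mu\ge1$, $0<\gamma<1$ and $\sigma>0$ such that, for all $k\ge0$ and unit vectors $\xi,\eta$,

$$|\eta^\top\Phi_A^{[r]}(k+\mu,k)\xi|\ge\gamma\ \Longrightarrow\ \eta^\top\mathcal G_r(k+\mu,k;\xi)\eta\ge\sigma .$$

A *chain* $\chi$ from $(i_1,t_1)$ to $(i_h,t_h)$ is a list of subsystem–time pairs $(i_1,t_1),\dots,(i_h,t_h)$ with $h\ge1$ and $t_1<\dots<t_h$. Its *links* are

$$G_j\triangleq H_{i_{j+1}}(t_{j+1})\Phi_A(t_{j+1},t_j)E_{i_j},\qquad 1\le j<h,$$

and its *strength* is $|\chi|\triangleq\prod_{j<h}\|G_j\|_F$. A link describes how a correction made by one subsystem appears later at the sensor of another. Expanding (1) gives

$$\Psi(k,l)=\Phi_A(k,l)+\sum_\chi(-1)^h\,\Phi_A(k,t_h)E_{i_h}K_{i_h}(t_h)G_{h-1}\cdots G_1K_{i_1}(t_1)H_{i_1}(t_1)\Phi_A(t_1,l),\tag{3}$$

where gains and links alternate, and the sum is over chains with $l<t_1$ and $t_h\le k$. Different chains contribute different monomials. Hence

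$$\eta^\top\mathcal G_1(k,l;\xi)\eta=\sum_\chi\|\eta^\top\Phi_A(k,t_h)E_{i_h}\|^2\,|\chi|^2\,\|H_{i_1}(t_1)\Phi_A(t_1,l)\xi\|^2.\tag{4}$$

**Definition 3.** The pair $(C(k),A(k))$ is *uniformly connected* if there are $\tau\ge1$ and numbers $\varsigma_t>0$ such that, for all $t\ge\tau$, $k\ge1$ and $i,j$, some chain from $(j,k)$ to $(i,k+t)$ has strength at least $\varsigma_t$.

**Remark 1.** By (4), order one has a direct meaning. If an error $\xi$ persists in a direction $\eta$, then a chain must lead from a subsystem that sees $\xi$ to one that can act on $\eta$. Definition 3 holds, for example, if $\|C_i(k+1)E_i^\top A(k)E_j\|$ is bounded away from zero for $i=j$ and for the edges $j\to i$ of a strongly connected graph. It does not require any subsystem to be locally detectable.

## III. Problem Formulation

With $A_{ij}(k)\triangleq E_i^\top A(k)E_j$, the LIS is

$$x_i(k)=\sum_jA_{ij}(k-1)x_j(k-1)+w_i(k-1),\qquad z_i(k)=C_i(k)x_i(k)+v_i(k),\tag{5}$$

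where the noises are bounded. As in [7], subsystem $i$ runs

$$\bar x_i(k)=\sum_jA_{ij}(k-1)\hat x_j(k-1),\qquad \hat x_i(k)=\bar x_i(k)+K_i(k)\big(z_i(k)-C_i(k)\bar x_i(k)\big).\tag{6}$$

Only subsystem $i$ and its in-neighbors contribute to these sums. The stacked error $\hat e=x-\hat x$ obeys

$$\hat e(k)=\hat A(k-1)\hat e(k-1)+\big(I-K(k)C(k)\big)w(k-1)-K(k)v(k).\tag{7}$$

A gain sequence is called *stabilizing* if it is bounded and, for some $a>0$ and $0<b<1$,

$$\|\Psi(k,l)\|\le ab^{k-l},\qquad k\ge l\ge0.\tag{8}$$

The error is then bounded, and it decays exponentially in the absence of noise. Our aim is to characterize the LISs that admit stabilizing gains. The following conditions are assumed only where they are named.

**Condition 1.** Every $A(k)$ is invertible, and $\sup_k\|A^{-1}(k)\|<\infty$.

**Condition 2.** The pair $(C(k),A(k))$ is uniformly connected.

**Condition 3.** The pair $(C(k),A(k))$ is uniformly detectable.

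## IV. Stabilizability Analysis for the Time-Varying Case

### A. Existence of stabilizing gains: An ergodic analysis method

For unit vectors $\xi,\eta$, call $f=\eta^\top\Psi^{[r]}(k,l)\xi$ a *minor* of order $r$ on $[l,k]$. It is *fixed* if it does not depend on the gains.

**Proposition 1.** A minor $f$ is affine in each gain entry. Its constant term is $\eta^\top\Phi_A^{[r]}(k,l)\xi$, and the squares of its other coefficients sum to $\eta^\top\mathcal G_r(k,l;\xi)\eta$. If $f$ is not fixed, it vanishes for some real gains.

*Proof.* Changing one gain entry changes $\Psi(k,l)$ by a multiple of a matrix of rank at most one. Determinants are affine along such directions, so $f$ is affine in that entry. Monomials formed from distinct sets of independent random signs are orthonormal, which gives the variance formula. If $f$ depends on some entry, choose the other entries so that its slope is nonzero, and solve $f=0$ for that entry. ∎

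We shall work with limits of the model. Let $\mathbb D$ be the closure of $\{(A(k),C(k+1)):k\ge0\}$, and let $\theta$ be the left shift on $\mathbb D^{\mathbb Z}$. Let $\Omega$ consist of those $\omega\in\mathbb D^{\mathbb Z}$ for which $(\omega_k)_{k\ge0}$ lies in the closure of

$$\big\{(A(k+l),C(k+l+1))_{k\ge0}:\ l\ge0\big\}$$

in the product topology. Then $\Omega$ is compact and $\theta\Omega\subset\Omega$. Each $\omega$ is itself a model, and we use the symbols $A$, $C$, $\Psi$ for it as well.

**Proposition 2.** Let Definition 2 hold at order $r$ with constants $\mu,\gamma,\sigma$. There is a constant $c$ such that, for all $\omega\in\Omega$ and $T\ge0$, every fixed minor of order $r$ on $[0,T]$ has modulus at most $c\gamma^{T/\mu}$.

*Proof.* First, a fixed minor of $\omega$ on $[t,t+\mu]$, $t\ge0$, has modulus at most $\gamma$. Otherwise Definition 2 would apply to windows of the LIS converging to this window, and the minor would have variance at least $\sigma$.

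Let $\eta^\top\Psi^{[r]}(T,0)\xi$ be fixed. Denote by $\mathbb A_t$ the affine hull of the vectors $\Psi^{[r]}(t,0)\xi$ over all gains, and by $u_t$ its point of least norm. Then $u_t^\top y=\|u_t\|^2$ for all $y\in\mathbb A_t$. For any gains and any $t'\ge t$, the matrix $\Psi^{[r]}(t',t)$ maps $\mathbb A_t$ into $\mathbb A_{t'}$. Therefore

$$u_{t+\mu}^\top\Psi^{[r]}(t+\mu,t)u_t=\|u_{t+\mu}\|^2$$

for all gains. The first paragraph now gives $\|u_{t+\mu}\|\le\gamma\|u_t\|$. Moreover, $\|u_0\|=1$ and $\|u_{t+1}\|\le\|A(t)\|^r\|u_t\|$, so $\|u_T\|\le c\gamma^{T/\mu}$. Since $\eta^\top y$ is constant on $\mathbb A_T$, the fixed minor equals $\eta^\top u_T$. ∎

To measure the growth that the gains cannot remove, define

$$\psi_q(X)\triangleq\max_{0\le j\le q}\log\|X^{[j]}\|=\sum_{j=1}^q\log^+\sigma_j(X),\qquad F(X)\triangleq\sum_{q=1}^n\psi_q(X).$$

These functions are continuous and nonnegative. They satisfy $\psi_q(XY)\le\psi_q(X)+\psi_q(Y)$ and $\log\|X\|\le F(X)$. Put

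$$\varphi_T(\omega)\triangleq\inf_{K(1),\dots,K(T)}F(\Psi(T,0)),\qquad \alpha\triangleq\lim_{T\to\infty}\frac1T\sup_{\omega\in\Omega}\varphi_T(\omega).\tag{9}$$

Each $\varphi_T$ is bounded and upper semicontinuous on $\mathbb D^{\mathbb Z}$. Concatenating gains gives $\varphi_{T+T'}\le\varphi_T+\varphi_{T'}\circ\theta^T$, so the limit exists.

Given $\epsilon>0$ and any sufficiently large $L$, each $\omega\in\Omega$ admits gains with

$$F(\Psi(L,0))<(\alpha+\epsilon)L.\tag{10}$$

The same gains work in a neighborhood of $\omega$. By compactness, they can be taken from one finite list in $\mathbb K^L$.

The next proposition shows that unavoidable growth always comes from fixed minors.

**Proposition 3.** If $\alpha>0$, there exist $\omega\in\Omega$, an order $r$, and matrices $U,W_0,W_1,\ldots\in\mathbb R^{n\times r}$ with orthonormal columns such that:

1) $\mathrm{Det}(W_T^\top\Psi(T,0)U)$ is fixed and nonzero for every $T\ge0$;

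2) for some gain sequence, $\limsup_{T\to\infty}\sigma_r(W_T^\top\Psi(T,0)U)=\infty$.

Moreover, $\omega$ can be chosen in any Borel set that has probability one under every $\theta$-invariant probability measure on $\Omega$.

*Proof.* **Step 1. Construct nearly optimal stationary gains.** By Lemma A1 in the Appendix, there is an ergodic measure $\mathsf m$ on $\Omega$ such that

$$\varphi_T/T\to\alpha\qquad \mathsf m\text{-almost surely}.\tag{11}$$

Regard $\mathsf m$ as an invariant measure of the invertible shift on $\mathbb D^{\mathbb Z}$. Almost surely, $\theta^t\omega\in\Omega$ for all $t\in\mathbb Z$.

Take $\epsilon=\alpha/(4n^3)$, and fix $L$ and a finite list as in (10). Draw $\omega$ from $\mathsf m$, and cut $\mathbb Z$ into intervals of length $L$ with an independent uniform offset. On each interval, use the first member of the list that satisfies (10) there. The joint law of the model and the gains is shift invariant, and almost surely

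$$\limsup_{T\to\infty}F(\Psi(T,0))/T\le\alpha+\epsilon.$$

Almost every ergodic component of this law inherits the bound. Almost every component also has model marginal $\mathsf m$, because $\mathsf m$ is ergodic. Fix a component with both properties. In the rest of the proof, probabilities and $\Psi$ refer to it.

Let $\lambda_1\ge\dots\ge\lambda_n\ge-\infty$ be its Lyapunov exponents. Set $\lambda_{n+1}=-\infty$, $\Lambda_0=0$ and $\Lambda_q=\lambda_1+\dots+\lambda_q$. By (11) and the bound above,

$$S\triangleq\lim_{T\to\infty}\frac{F(\Psi(T,0))}T=\sum_{q=1}^n\sum_{j=1}^q\lambda_j^+\in[\alpha,\alpha+\epsilon].$$

Thus $\lambda_1^+\ge\alpha/n^2$, and there is $r\in\{1,\dots,n\}$ with

$$g\triangleq\lambda_r^+-\lambda_{r+1}^+\ge\alpha/n^3=4\epsilon.\tag{12}$$

In particular, $\lambda_r\ge g>0$.

**Step 2. Identify the dominant directions.** By Lemma A1, the vectors whose exponent under $\Psi(T+N,T)$, $N\to\infty$, is at most $\lambda_{r+1}$ form a subspace of codimension $r$. Call it the slow subspace, and let $W_T$ be an orthonormal basis of its orthogonal complement.

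Define $U_T$ in the same way from $\Psi^\top(T,T-N)$. These are matrix products over the inverse shift. They have the same exponents, since $\Psi(0,-N)$ and $\Psi(N,0)$ have the same law. Choose the bases measurably and stationarily, and put $\eta_T=W_T^{[r]}$ and $\xi_T=U_T^{[r]}$.

The orthogonal complement of $\eta_T$ is spanned by exterior products having a factor in the slow subspace. Their exponents are at most $\Lambda_{r-1}+\lambda_{r+1}\le\Lambda_r-g$. The same argument applies to $\xi_T$. Hence, almost surely, for each $T$ and as $N\to\infty$,

$$\begin{aligned}\|\Psi^{[r]}(T+N,T)(I-\eta_T\eta_T^\top)\|&\le e^{(\Lambda_r-g+o(1))N},\\ \|(I-\xi_T\xi_T^\top)\Psi^{[r]}(T,T-N)\|&\le e^{(\Lambda_r-g+o(1))N}.\end{aligned}\tag{13}$$

Without the projections, both norms equal $e^{(\Lambda_r+o(1))N}$.

**Step 3. Show that the dominant minor is fixed.** Fix $T\ge0$. Consider the event that some choice of the gains at times $1,\dots,T$ produces a transition matrix $X$ with $\eta_T^\top X^{[r]}\xi_0=0$. By Proposition 1, this means that the minor is either not fixed or identically zero, so the event is measurable. On this event, put

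$$Y_N\triangleq\Psi(T+N,T)\,X\,\Psi(0,-N).$$

In $Y_N^{[r]}$, insert $I=\eta_T\eta_T^\top+(I-\eta_T\eta_T^\top)$ to the left of $X^{[r]}$, and the corresponding decomposition for $\xi_0$ to its right. The term with both rank-one projections vanishes. By (13), the other three terms give

$$\limsup_{N\to\infty}\frac1N\log\|Y_N^{[r]}\|\le2\Lambda_r-g.$$

For $0\le j<r$, the same upper limit for $Y_N^{[j]}$ is at most $2\Lambda_j\le2\Lambda_r-2g$. Thus $\limsup\psi_r(Y_N)/N\le2\Lambda_r-g$. For $q\ne r$, subadditivity gives $\limsup\psi_q(Y_N)/N\le2\sum_{j\le q}\lambda_j^+$. Summing over $q$ and using (12), we obtain

$$\limsup_{N\to\infty}\frac{\varphi_{2N+T}(\theta^{-N}\omega)}{2N+T}\le\limsup_{N\to\infty}\frac{F(Y_N)}{2N+T}\le S-\frac g2\le\alpha-\epsilon.$$

By (11) and stationarity, however, $\varphi_{2N+T}(\theta^{-N}\omega)/(2N+T)$ tends to $\alpha$ in probability. The event therefore has probability zero. Since $T$ ranges over a countable set, assertion 1) holds almost surely with $U=U_0$. The case $T=0$ gives $\eta_0^\top\xi_0\ne0$.

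**Step 4. Show that the fixed minor grows.** Let $y_T=\Psi^{[r]}(T,0)\xi_0$. The first bound in (13) and $\eta_0^\top\xi_0\ne0$ imply $\|y_T\|=e^{(\Lambda_r+o(1))T}$ almost surely. By stationarity and the second bound in (13), the inequalities

$$\|(I-\xi_T\xi_T^\top)y_T\|\le e^{(\Lambda_r-g/2)T},\qquad|\eta_T^\top\xi_T|\ge1/T$$

hold with probability tending to one. Consequently, $|\eta_T^\top y_T|\ge e^{(\Lambda_r-g/4)T}$ with probability tending to one, and hence almost surely for infinitely many $T$. Along those $T$,

$$\sigma_r(W_T^\top\Psi(T,0)U_0)\ge\frac{|\eta_T^\top y_T|}{\|\Psi^{[r-1]}(T,0)\|}\ge e^{(\lambda_r-g/4-o(1))T}\to\infty.$$

Both assertions hold almost surely under a law with marginal $\mathsf m$, which also proves the last claim. ∎

We can now state the main result. None of Conditions 1–3 is needed.

**Theorem 1.** For the LIS (5) and the estimator (6), the following assertions are equivalent:

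1) A stabilizing gain sequence exists.

2) $(C(k),A(k))$ is distributedly detectable of every order $r=1,\dots,n$.

3) There are $L\ge1$ and a finite list in $\mathbb K^L$ such that, for every $k\ge0$, some member of the list gives $\|\Psi(k+L,k)\|\le1/2$.

*Proof.* 1) ⟹ 2). Choose $\mu$ with $ab^\mu\le1/4$ in (8), and let $M$ bound the entries of the stabilizing gains. A minor $f$ on $[k,k+\mu]$ has modulus at most $1/4$ at these gains. If its constant term has modulus at least $1/2$, Proposition 1 and the Cauchy–Schwarz inequality give

$$1/16\le(1+M^2)^D\,\eta^\top\mathcal G_r(k+\mu,k;\xi)\eta,\qquad D=\mu\sum_in_im_i.$$

This is Definition 2 with $\gamma=1/2$.

2) ⟹ 3). Let $\mu_r,\gamma_r$ be the constants at order $r$, and choose $\beta\in(0,1)$ with $\beta^r\ge\gamma_r^{1/\mu_r}$ for all $r$. Replace $A(k)$ by $A(k)/\beta$. This multiplies each minor of order $r$ on $[0,T]$ by $\beta^{-rT}$. By Proposition 2, the fixed minors of all scaled limit models are uniformly bounded. Proposition 3 then forces $\alpha=0$ for the scaled LIS.

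Apply (10) to the scaled LIS with $\epsilon=\frac12\log(1/\beta)$. For each large $L$, a finite list gives

$$\|\Psi(k+L,k)\|\le\beta^Le^{\epsilon L}=\beta^{L/2}$$

in the original LIS, for all $k\ge0$. Take $L$ with $\beta^{L/2}\le1/2$.

3) ⟹ 1). Use a suitable member of the list on each interval $[jL,(j+1)L]$. The resulting gains are bounded and satisfy (8). ∎

**Remark 2.** Assertion 2) only asks that each persistent minor be sensitive to some gains, which may differ from minor to minor. The theorem turns these separate sensitivities into one gain sequence that contracts all directions. It also identifies the best decay rate: the infimum of $b$ over all bounded gains in (8) is the infimum of those $b>0$ for which $(C(k),A(k)/b)$ satisfies 2), whenever stabilizing gains exist. The proof gives no explicit bound on the preview length $L$.

**Remark 3.** The form of $\hat A(k)$ entered only through Proposition 1. The same proof therefore applies to $\hat A(k)=A(k)+\sum_iB_i(k)K_i(k)C_i(k)$ with arbitrary bounded matrices of compatible sizes. It thus characterizes stabilizability of time-varying discrete-time plants by bounded, decentralized, memoryless linear output feedback.

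### B. Reduction to order one: An algebraic analysis method

The Gramian of order $r$ has size $\binom nr$. For uniformly invertible dynamics, the $n\times n$ Gramian (4) is enough.

**Theorem 2.** Under Condition 1, a stabilizing gain sequence exists if and only if $(C(k),A(k))$ is distributedly detectable of order one.

*Proof.* Necessity is part of Theorem 1. For sufficiency, scale $A(k)$ as in that proof, so that all fixed minors of order one are bounded by a constant $c$. It is enough to show that $\alpha=0$ for the scaled LIS. Suppose that $\alpha>0$.

**Step 1. Select a recurrent model.** The matrices $A(k)$ of every $\omega\in\Omega$ are invertible. Define

$$\mathcal N_t\triangleq\{\Phi_A^{-1}(t,0)\,KC(t)\,\Phi_A(t,0):K\in\mathbb K\}.\tag{14}$$

The possible transition matrices are exactly

$$\Psi(T,0)=\Phi_A(T,0)(I+N_T)\cdots(I+N_1),\qquad N_t\in\mathcal N_t.\tag{15}$$

The space $\mathbb KC(t)$ is spanned by the matrices $E_iyh^\top E_i^\top$, where $h^\top$ is a nonzero row of $C_i(t)$ and $h^\top y=1$. Hence $\mathcal N_t$ is spanned by rank-one idempotents.

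Let $\mathcal B_l(\omega)$ be the algebra generated by all $\mathcal N_t$ with $t>l$. It is contained in $\mathcal B_0(\omega)$ and is similar to $\mathcal B_0(\theta^l\omega)$. Its dimension is lower semicontinuous in $\omega$. Under any invariant measure, $\dim\mathcal B_l$ and $\dim\mathcal B_0$ thus have the same expectation, so $\mathcal B_l=\mathcal B_0$ almost surely. We may therefore take $\omega,r,U,W_T$ from Proposition 3 such that all $\mathcal B_l$ equal one algebra $\mathcal B$.

**Step 2. Extract a fixed minor of order one.** Let $T_0$ be given by Lemma A2. Choose $T\ge T_0$ such that $\sigma_r(W_T^\top\Psi(T,0)U)>c$ for some gains, and put $J=W_T^\top\Phi_A(T,0)$. The matrix $JU$ is invertible, and the polynomial $X\mapsto\mathrm{Det}(JXU)-\mathrm{Det}(JU)$ vanishes on all products $(I+N_T)\cdots(I+N_1)$. By Lemma A2,

$$\mathrm{Det}\big(I+(JU)^{-1}JNU\big)=1\qquad\text{for all }N\in\mathcal B.$$

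The algebra $\mathcal B$ is spanned by matrices of rank at most one. Lemma A3 therefore gives a unit vector $y$ with $JNUy=0$ for all $N\in\mathcal B$. By (15), $W_T^\top\Psi(T,0)Uy=JUy$ for all gains, and the choice of $T$ implies $\|JUy\|>c$.

The unit vectors $\xi=Uy$ and $\eta=W_TJUy/\|JUy\|$ now define a fixed minor of order one that exceeds $c$. This is a contradiction. ∎

### C. Distributed design of the gains

For connected LISs, the gains can be constructed directly. Given a vector $\zeta=[\zeta_1;\dots;\zeta_s]$ and a level $M$, define at time $k$

$$K_i(k)=\frac{\zeta_i\,(C_i(k)\zeta_i)^\top}{\|C_i(k)\zeta_i\|^2}\tag{16}$$

if $C_i(k)\zeta_i\ne0$ and $\|\zeta_i\|\le M\|C_i(k)\zeta_i\|$, and $K_i(k)=0$ otherwise. Then $\|K_i(k)\|\le M$, and in the first case $(I-K_i(k)C_i(k))\zeta_i=0$. This is the Kalman gain for the covariance $\zeta_i\zeta_i^\top$ and vanishing measurement noise. Annihilating one vector at a time is in the spirit of [15].

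**Proposition 4.** Under Conditions 2 and 3, there are $L$ and $M$ with the following property. Let $k\ge0$ and $\|\Phi_A(k+L,k)\xi\|>\|\xi\|/2$. Draw the gain entries at times $k+1,\dots,k+L-1$ independently and uniformly from $[-1,1]$. At time $k+L$, use (16) with

$$\zeta=A(k+L-1)\Psi(k+L-1,k)\xi.$$

Then $\Psi(k+L,k)\xi=0$ with probability at least $1/2$.

*Proof.* Let $\bar a\ge1$ bound $\|A(k)\|$, and take the constants of Definitions 1 and 3. Choose $h\ge1$ with $\bar a^{1+\nu+\tau}\gamma^h\le1/2$, and put $L=1+h\mu+\nu+\tau$. Normalize $\|\xi\|=1$, and write $\xi(t)=\Phi_A(t,k)\xi$. The positive constants $c_1,c_2$ below do not depend on $k$ or $\xi$.

Since $\|\xi(k+L)\|>1/2$, we have $\|\xi(t)\|\ge\bar a^{-L}/2$ on $[k,k+L]$. By the choice of $h$, one of the times $t'=k+1+l\mu$, $0\le l<h$, satisfies $\|\xi(t'+\mu)\|\ge\gamma\|\xi(t')\|$. Detectability then gives a subsystem $j$ and a time $t_1\in[k+1,k+L-\tau]$ with $\|H_j(t_1)\xi(t_1)\|\ge c_1$.

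For each $i$, connectivity supplies a chain from $(j,t_1)$ to $(i,k+L)$ of strength at least $\min_{\tau\le t\le L}\varsigma_t$. By (3), some component of $C_i(k+L)\zeta_i$ is therefore a multiaffine polynomial in the random entries whose coefficient vector has norm at least $c_2$.

There is $\epsilon>0$ such that every such polynomial has modulus below $\epsilon$ with probability at most $1/(2s)$. Otherwise, normalized polynomials would converge to a nonzero polynomial that vanishes with positive probability.

Thus, with probability at least $1/2$, we have $\|C_i(k+L)\zeta_i\|\ge\epsilon$ for all $i$. Since $\|\zeta\|$ is uniformly bounded, for large $M$ the first case of (16) then applies to every subsystem. ∎

Fix these $L$ and $M$. Let $\Gamma\ge2$ bound all transition matrices over at most $L$ steps when the gain entries have modulus at most $\max\{1,M\}$. Divide time into *blocks* of $L$ steps and *cycles* of $N$ blocks.

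**Theorem 3.** Under Condition 2, a stabilizing gain sequence exists if and only if $(C(k),A(k))$ is uniformly detectable.

*Proof.* If stabilizing gains exist, Definition 2 holds at order one. Take $\eta$ parallel to $\Phi_A(k+\mu,k)\xi$. Since the first two factors of each term in (4) are bounded, Definition 1 follows.

Conversely, let a cycle start at $k_0$. At the start $k$ of each block, inspect the columns $\xi$ of $\Psi(k,k_0)$. If $\|\Phi_A(k+L,k)\xi\|\le\|\xi\|/2$ for all of them, use zero gains. Otherwise, annihilate a violating column with gains supplied by Proposition 4. A zero column stays zero, so the second case occurs at most $n$ times. Hence $\|\Psi(k_0+NL,k_0)\|\le\sqrt n\,\Gamma^n2^{n-N}$, which is at most $1/2$ for large $N$. ∎

This construction looks $L$ steps ahead and uses the global model. The following rule does neither. At the start $k_0$ of a cycle, subsystem $i$ sets $Z_i(k_0)=E_i^\top$. It then updates

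$$\bar Z_i(k)=\sum_jA_{ij}(k-1)Z_j(k-1),\qquad Z_i(k)=\big(I-K_i(k)C_i(k)\big)\bar Z_i(k),\tag{17}$$

so that $Z_i(k)=E_i^\top\Psi(k,k_0)$. Each block has a label $q\in\{0,\dots,n\}$ known to all subsystems.

- If $q=0$, all gains in the block are zero.
- If $q\ge1$, each subsystem draws its gain entries independently and uniformly from $[-1,1]$ during the first $L-1$ steps. In the last step, it uses (16) with $\zeta_i$ equal to the $q$th column of $\bar Z_i(k)$.

The labels are drawn independently in advance. Label $0$ has probability $1-p$, and each other label has probability $p/n$.

**Theorem 4.** Under Conditions 2 and 3, there are parameters $L,M,N,p$ and a number $\delta\in(0,1]$ for which this rule gives bounded gains and

$$\mathrm E\big[\|\hat e(k)\|^\delta\big]\le ab^k+c,$$

with constants $a,c\ge0$ and $0<b<1$. Without noise, $c=0$ and $\hat e(k)\to0$ exponentially with probability one. The parameters depend only on the dimensions, the bounds on $A(k)$ and $C(k)$, and the constants in Definitions 1 and 3.

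*Proof.* Choose $p\in(0,1)$ with $p\log\Gamma<(1-p)\log2$. For all small $\delta>0$,

$$\beta\triangleq\max\Big\{(1-p)2^{-\delta}+p\Gamma^\delta,\ \Big(1-\frac p{2n}\Big)\Gamma^\delta\Big\}<1.$$

Let $\xi$ and $\xi'$ be the $q$th column of $\Psi(\cdot,k_0)$ at the start and at the end of a block. If zero gains would at least halve $\|\xi\|$, then $\|\xi'\|\le\|\xi\|/2$ with conditional probability at least $1-p$. Otherwise, Proposition 4 gives $\xi'=0$ with conditional probability at least $p/(2n)$. In all cases $\|\xi'\|\le\Gamma\|\xi\|$. Hence $\mathrm E[\|\xi'\|^\delta\mid\xi]\le\beta\|\xi\|^\delta$, and

$$\mathrm E\big[\|\Psi(k_0+NL,k_0)\|^\delta\big]\le n\beta^N\le1/2$$

for large $N$.

Different cycles are independent, so $\mathrm E[\|\Psi(k,l)\|^\delta]\le a'b^{k-l}$ for some $a'>0$ and $b<1$. The bound on $\hat e(k)$ follows from (7) and the subadditivity of $t\mapsto t^\delta$. Markov's inequality and the Borel–Cantelli lemma give the almost sure statement. ∎

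**Remark 4.** Like the DMRE, recursion (17) uses only local model blocks and one exchange with the neighbors per step. Its messages are larger, with $n_i\times n$ entries instead of $n_i\times n_i$. The order $\delta$ may be small, and mean-square stability is not claimed.

**Proposition 5.** There is a class of LISs satisfying Conditions 1–3 with common constants and having the following property. For every deterministic rule that selects $K(k)$ from the global model up to time $k$, some LIS in the class has an exponentially diverging noise-free error.

*Proof.* Let $s=2$, $n_i=m_i=2$ and

$$A=2\begin{bmatrix}I&I\\ I&-I\end{bmatrix}.$$

At each time, let one of $C_1(k),C_2(k)$ be $I$ and the other a rank-one orthogonal projection. Two consecutive noise-free outputs contain one of $x_1,x_2$ and one of $2(x_1\pm x_2)$, so Condition 3 holds. Condition 2 holds because $\|C_i(k+1)A_{ij}\|_F\ge2$ for all $i,j$. Condition 1 is clear.

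Fix a rule and $\hat e(0)\ne0$, and construct $C(k)$ recursively. The vector $\bar e=A\hat e(k-1)$ has norm $2\sqrt2\|\hat e(k-1)\|$, so one of its blocks satisfies $\|\bar e_i\|\ge2\|\hat e(k-1)\|$. Let $C_i(k)$ project onto the line orthogonal to $\bar e_i$. Then $\hat e_i(k)=\bar e_i$ for every gain. Hence $\|\hat e(k)\|\ge2^k\|\hat e(0)\|$. ∎

## V. Stabilizability Analysis for the Time-Invariant Case

In this section, $A(k)=A$, $C(k)=C$ and $H_i(k)=H_i$. By assertion 3) of Theorem 1, stabilizing gains exist if and only if periodic ones do.

### A. A subspace test for arbitrary topologies

For $\mathbb S\subset\{i:C_i\ne0\}$, let $\mathcal R(\mathbb S)$ be the smallest $A$-invariant subspace containing $\mathrm{Im}\,E_i$ for all $i\in\mathbb S$. Let $\mathcal U(\mathbb S)$ be the largest $A$-invariant subspace contained in $\mathrm{Ker}\,H_i$ for all $i\notin\mathbb S$.

**Theorem 5.** Let $A$ be invertible. Stabilizing gains exist if and only if, for every $\mathbb S$ with $\mathcal R(\mathbb S)\subset\mathcal U(\mathbb S)$, all eigenvalues of the map induced by $A$ on $\mathcal U(\mathbb S)/\mathcal R(\mathbb S)$ have modulus less than one.

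*Proof.* For every $K\in\mathbb K$, we have $KC\,\mathcal U(\mathbb S)\subset\mathcal R(\mathbb S)$. Thus $\hat A(k)$ and $A$ induce the same map on the quotient, which proves necessity.

For sufficiency, form the algebras $\mathcal B_l$ from (14). Since $\mathcal B_l=A^{-l}\mathcal B_0A^l\subset\mathcal B_0$, they all equal one algebra $\mathcal B$. It satisfies $A^{-1}\mathcal BA=\mathcal B$ and contains $\mathbb KC$. Take a maximal nested sequence of subspaces invariant under both $A$ and $\mathcal B$, and consider the quotient $\mathcal V'/\mathcal V$ of two consecutive members.

Suppose that $\mathcal B$ acts as zero on this quotient, and put $\mathbb S=\{i:H_i\mathcal V'\ne0\}$. The inclusion $E_iK_iH_i\mathcal V'\subset\mathcal V$ for all $K_i$ gives

$$\mathcal R(\mathbb S)\subset\mathcal V\subset\mathcal V'\subset\mathcal U(\mathbb S).$$

Hence $A$ is stable on $\mathcal V'/\mathcal V$.

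Otherwise, consider the nonzero algebra induced by $\mathcal B$. Its radical is nilpotent and is preserved by conjugation with $A$. The ranges of the elements of the radical thus span a proper invariant subspace, which must be zero. The induced algebra is therefore semisimple and has a unit element. This unit commutes with $A$, so its range is a nonzero invariant subspace, and it is the identity map. Consequently, some $N\in\mathcal B$ acts as the identity on $\mathcal V'/\mathcal V$.

Multiplying the matrices $I-N$ obtained in this way gives $Z\in I+\mathcal B$ that is zero on all quotients of the second kind and the identity on the others. Thus $\rho(A^TZ)<1$ for every $T\ge1$.

By (15) and Lemma A2, applied to affine functions, $A^TZ$ lies in the affine hull of the matrices $\Psi(T,0)$ for large $T$. Its $j$th power then lies in the affine hull of the matrices $\Psi(jT,0)$. Choose $j$ with $\|(A^TZ)^j\|\le1/4$. Every fixed minor of order one on $[0,jT]$ then has modulus at most $1/4$. By compactness of the unit sphere, Definition 2 holds at order one with $\mu=jT$ and $\gamma=1/2$. Theorem 2 applies. ∎

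**Remark 5.** This test is a condition of the quotient fixed mode type, known for decentralized controllers with memory [12]. Theorem 5 shows that, for invertible $A$, the estimator (6) needs no additional states to reach this limit.

### B. Distributed design of periodic gains

Define the *relay graph* on $\{1,\dots,s\}$ by drawing an edge $j\to i$ whenever $H_iA^tE_j\ne0$ for some $t\ge1$. Run (17) off-line for one cycle of $n$ blocks with labels $1,\dots,n$ and with the restriction by $M$ in (16) removed. Then repeat the resulting gains with period $nL$. On-line, only the local estimates in (6) are exchanged.

**Theorem 6.** Let $s\ge2$, and let the relay graph be strongly connected. The matrix $A$ may be singular. Stabilizing gains exist if and only if $(C,A)$ is detectable. In that case, for every sufficiently large $L$, the periodic gains above are stabilizing with probability one. If $(C,A)$ is observable, they also make the noise-free error zero after $nL+1$ steps.

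*Proof.* No gain affects an unobservable mode, so detectability is necessary. Let $\mathcal U_0=\{x:CA^tx=0\text{ for all }t\ge1\}$. This subspace is $A$-invariant, every $\hat A(k)$ agrees with $A$ on it, and $A\mathcal U_0$ is unobservable. The remaining claims follow once we show that $\mathrm{Im}\,\Psi(nL,0)\subset\mathcal U_0$. It is enough to prove that block $q$ moves the $q$th column into $\mathcal U_0$ almost surely.

**Step 1. Divide the pairs $(i,t)$ into classes.** The durations of chains of positive strength from subsystem $1$ to itself are closed under addition. They therefore include all large multiples of their greatest common divisor $d$. Let $\phi_i$ be the duration of a chain of positive strength from $1$ to $i$, and define the class of $(i,t)$ as $t-\phi_i$ modulo $d$.

Concatenation with chains to and from subsystem $1$ shows two facts. Nonzero links join only pairs of the same class. Also, for some $\tau\ge1$, any two pairs of the same class that are at least $\tau$ steps apart are joined by a chain of positive strength. Take $L\ge nd+\tau$.

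**Step 2. Determine which subsystems see the column.** Shift time so that the block consists of the steps $1,\dots,L$. Let $\xi$ be the column at time $0$, and let $\zeta=A\Psi(L-1,0)\xi$. Call a class *informed* if it contains a pair $(j,t)$ with $t\ge1$ and $H_jA^t\xi\ne0$. By the Cayley–Hamilton theorem for $A^d$, such a pair can be chosen with $t\le nd$.

If $(i,L)$ is in an informed class, (3) shows that $C_i\zeta_i$ is a nonzero polynomial in the random entries. It is thus nonzero almost surely. If $(i,t)$ with $t\ge L$ is in an uninformed class, every term obtained from (3) vanishes, and

$$H_iA^{t-L}\zeta=0.\tag{18}$$

**Step 3. Apply the last gain.** Write $\zeta=\zeta'+\zeta''$, where $\zeta'$ keeps the blocks $i$ for which $(i,L)$ is in an informed class. The gain (16) turns $\zeta$ into $\zeta''$.

Let $t>L$. If $(i,t)$ is in an informed class, then $H_iA^{t-L}\zeta''=0$, because links between different classes vanish. If it is in an uninformed class, then $H_iA^{t-L}\zeta'=0$ for the same reason, and (18) gives $H_iA^{t-L}\zeta''=0$. Hence $\zeta''\in\mathcal U_0$. ∎

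## VI. Examples

Both examples have $s=2$, $n_1=1$, $n_2=2$ and $C_1=1$, and can be checked by hand.

**Example 1 (the gains may have to vary).** Let $C_2=[1,0]$ and $\lambda\ge2$. With $K_1=1-\kappa_1$ and $K_2=[1-\kappa_2;-\kappa_3]$, consider

$$A=\begin{bmatrix}0&0&1\\1&0&0\\0&0&\lambda\end{bmatrix},\qquad \hat A=\begin{bmatrix}0&0&\kappa_1\\\kappa_2&0&0\\\kappa_3&0&\lambda\end{bmatrix}.$$

The LIS is observable, and its relay graph is strongly connected. The matrix $\hat A$ is singular and has trace $\lambda$, so $\rho(\hat A)\ge\lambda/2\ge1$ for every gain. Since (8) passes to limits, no convergent gain sequence is stabilizing. This includes the convergent DMRE gains of [7, Theorem 5].

In contrast, $(\kappa_1,\kappa_2,\kappa_3)=(1,0,0)$ followed by $(0,0,-\lambda^2)$ gives $\Psi(2,0)=0$. In the first step, subsystem 1 leaves its error uncorrected. This error carries the hidden mode to the sensor of subsystem 2, which removes it in the second step.

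**Example 2 (higher orders are needed).** Let $C_2=0$ and $A=UV$, where

$$U=\begin{bmatrix}1&0\\1&0\\0&1\end{bmatrix},\qquad V=\begin{bmatrix}1&0&-2\\0&1&0\end{bmatrix}.$$

This LIS is observable. With $D(\kappa)=\mathrm{Diag}(\kappa,1,1)$ and $\kappa_t=1-K_1(t)$, we have

$$\Psi(T,0)=D(\kappa_T)U\,Y(\kappa_{T-1})\cdots Y(\kappa_1)\,V,\qquad Y(\kappa)\triangleq VD(\kappa)U=\begin{bmatrix}\kappa&-2\\1&0\end{bmatrix}.$$

In $Y(\kappa_3)Y(\kappa_2)Y(\kappa_1)$, the coefficients of $\kappa_1\kappa_2\kappa_3$, $\kappa_1\kappa_2$, $\kappa_2\kappa_3$ and $\kappa_2$ span $\mathbb R^{2\times2}$. The affine hull of the matrices $\Psi(4,0)$ therefore contains zero, and Definition 2 holds at order one. However,

$$\mathrm{Det}\big(V\Psi(T,0)U\big)=2^{T+1}$$

for all gains, so no gain sequence is stabilizing. Thus Condition 1 cannot be removed from Theorem 2.

## VII. Conclusion

For bounded time-varying LISs, stabilizing gains for the estimator (6) were shown to exist exactly when distributed detectability holds at every order. The criterion reduces to order one under uniform invertibility, and to uniform detectability under uniform connectivity. For uniformly connected LISs, weak coupling and local detectability are thus requirements of particular designs and not of the estimator itself. Distributed gain rules were given under detectability and connectivity assumptions, with a small-moment guarantee in the time-varying case and exponential stability in the time-invariant case. Bounding the preview length, the gains and the noise amplification in terms of the network size remains open.

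## Appendix

The first lemma collects known results. Part 1) combines the semi-uniform subadditive ergodic theorem with Kingman's theorem [20, Theorems A.3 and A.2]. Part 2) is the multiplicative ergodic theorem for possibly singular matrices [21].

**Lemma A1.** 1) Let $\theta$ be a continuous map of a compact metric space into itself. Let $\varphi_T$ be bounded upper semicontinuous functions with $\varphi_{T+T'}\le\varphi_T+\varphi_{T'}\circ\theta^T$. Then there is an ergodic invariant probability measure under which $\varphi_T/T$ converges almost surely to $\lim_T\sup_\omega\varphi_T(\omega)/T$.

2) Let $X(0),X(1),\dots$ be a bounded stationary ergodic sequence in $\mathbb R^{n\times n}$. There are constants $\lambda_1\ge\dots\ge\lambda_n\ge-\infty$ such that, almost surely, $N^{-1}\log\sigma_j(\Phi_X(N,0))\to\lambda_j$ for all $j$. If $\lambda_r>\lambda_{r+1}$, where $\lambda_{n+1}=-\infty$, then the vectors $y$ with $\limsup_NN^{-1}\log\|\Phi_X(N,0)y\|\le\lambda_{r+1}$ almost surely form a subspace of codimension $r$. This subspace depends measurably on the sequence.

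**Lemma A2.** Let $\mathcal N_1,\mathcal N_2,\ldots\subset\mathbb R^{n\times n}$ be subspaces spanned by rank-one idempotents. Suppose that $\{\mathcal N_t\}_{t>l}$ generates the same algebra $\mathcal B$ for all $l\ge0$. Then there is $T_0$ such that, for $T\ge T_0$, every polynomial of degree at most $n$ that vanishes on all products $(I+N_T)\cdots(I+N_1)$, $N_t\in\mathcal N_t$, also vanishes on $I+\mathcal B$.

*Proof.* Let $\mathbb J_T$ be the space of such polynomials. These finite-dimensional spaces decrease with $T$, so they equal one space $\mathbb J$ for $T\ge T_0$. Define

$$(D_Nf)(X)\triangleq\frac{d}{d\epsilon}f(X+\epsilon NX)\Big|_{\epsilon=0},\qquad\mathcal L\triangleq\{N:D_N\mathbb J\subset\mathbb J\}.$$

Since $D_ND_{N'}-D_{N'}D_N=D_{N'N-NN'}$, the subspace $\mathcal L$ is closed under the commutator $[\cdot,\cdot]$.

If $t>T_0$, $N\in\mathcal N_t$ and $f\in\mathbb J=\mathbb J_t$, then $X\mapsto f((I+\epsilon N)X)$ belongs to $\mathbb J_{t-1}=\mathbb J$. Hence $\mathcal N_t\subset\mathcal L$. For a rank-one idempotent $P\in\mathcal L$ and any $N\in\mathcal L$,

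$$PN=\tfrac12\big([P,N]+[P,[P,N]]\big)+\mathrm{Tr}(PN)P\in\mathcal L.$$

By induction on the length of products, $\mathcal B\subset\mathcal L$.

All members of $\mathbb J$ vanish at $I$. Thus $f(e^N)=(e^{D_N}f)(I)=0$ for $f\in\mathbb J$ and $N\in\mathcal B$. The matrices $e^N$ cover a neighborhood of $I$ in $I+\mathcal B$, so $f$ vanishes on this affine space. ∎

**Lemma A3.** Let a subspace $\mathcal M\subset\mathbb R^{r\times r}$ be spanned by matrices of rank at most one. If $\mathrm{Det}(I+X)=1$ for all $X\in\mathcal M$, then the members of $\mathcal M$ have a common nonzero null vector.

*Proof.* Assume $\mathcal M\ne\{0\}$, take a basis $y_lh_l^\top$, $l=1,\dots,q$, and put $Z_{lj}=h_l^\top y_j$. For all real $\kappa_l$,

$$\mathrm{Det}\big(I+\mathrm{Diag}(\kappa_1,\dots,\kappa_q)Z\big)=\mathrm{Det}\Big(I+\sum_l\kappa_ly_lh_l^\top\Big)=1.$$

Hence every principal minor of $Z$ is zero. If no column of $Z$ were zero, the directed graph of its nonzero entries would contain a cycle, possibly a loop. A shortest cycle has no chords, so the principal minor on its vertices would be nonzero. Therefore some column $j$ is zero, and $y_j$ is the required vector. ∎
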